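# Recovering a Kernel SVM from a Near-Minimax Number of Kernel Evaluations: A Multi-rank Linearization Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank linearization trains a kernel SVM by comparing each of $n$ examples with each of $k$ landmarks. We ask how many kernel evaluations are really needed to recover the SVM weight vector to within distance $r$. For the hinge-loss SVM with a bounded black-box kernel and no unpenalized bias, we determine the worst-case number up to polylogarithmic factors. The result covers every sample size, every profile bounding the effective dimension, every regularization $\lambda\le 1/100$ and every $r\le1$.

For example, let the effective dimension at scale $\mu$ be $O(\mu^{-p})$ with $0<p<1$, so that the usual rank is $k=(\lambda r)^{-2p}$. For $k\le n\le(\lambda r)^{-2}$ the answer is
$$nk\,(k/n)^{\min\{1,\;p/(2-2p)\}},$$
with a phase transition at $p=2/3$. The upper bound comes from linearizing different examples at different ranks. The algorithm needs no knowledge of the spectrum, chooses its kernel entries without looking at the labels, and solves polynomially many convex programs. The lower bound holds for all adaptive, label-aware algorithms that output an expansion over the training points.

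## 1 Introduction

The cost of a kernel Support Vector Machine (SVM) is driven by its kernel matrix. On noisy data a constant fraction of the examples become support vectors (Steinwart, 2003), so standard solvers read a constant fraction of that matrix.

The low-rank linearized SVM (LLSVM) of Zhang, Lan, Wang and Moerchen (2012) avoids this. It selects $k$ landmarks, turns the $n\times k$ block of kernel values into Nyström features (Williams and Seeger, 2001), and calls a linear solver. Its analysis, like that of Cortes et al. (2010), measures quality by a distance between weight vectors. This is a strong criterion: for a kernel bounded by one, weight error $r$ means that every decision value, at every test point, is correct to within $r$.

Later work reduced both sides of the block. Leverage score sampling brings $k$ down to an effective dimension (Alaoui and Mahoney, 2015; Musco and Musco, 2017), and stochastic solvers bound the number of examples that must be visited (Shalev-Shwartz et al., 2007). The cost is still the product of the two numbers. For recovering the coefficients of kernel ridge regression, such a product is known to be necessary (Fernández et al., 2019).

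In this paper we show that the product is in general unnecessary for recovering the SVM weights, and we find what replaces it. We use nested landmark sets, compare many examples with a few landmarks, and compare only a few examples with all of them. This has three consequences. First, on every data set the number of evaluations is bounded by an explicit function of the spectrum. Second, for $\lambda\le1/100$ and $r\le1$, no black-box algorithm beats that function by more than polylogarithmic factors in the worst case over a spectral profile. Third, the optimal pattern of entries can be chosen without the labels.

The main obstacle is the kink of the hinge loss. A tiny change in the features can move a constant fraction of the examples across the margin, so subgradients at neighboring ranks need not be close. We control these jumps with curvature that is built from the sampled examples and paid for by the slack in the subgradient inequality.

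Section 2 constructs the nested linearizations. Section 3 states the main theorems and the algorithm. Section 4 discusses related work, Section 5 works out the cost under polynomial decay, and Section 6 concludes. The two main proofs are in the appendix.

## 2 Transforming a Non-linear SVM into Nested Linear SVMs

We are given labels $y_i\in\{\pm1\}$, $i\le n$, and access to the entries of a kernel matrix $K_{ij}=\langle\psi(x_i),\psi(x_j)\rangle$ with $K_{ii}\le1$. Put $a_i=y_i\psi(x_i)$ and work in the span of these vectors. Write $\bar{\mathbb E}$ for the average over $a\in\{a_1,\dots,a_n\}$, and $\mathbb E$ for expectation over the algorithm's randomness. The SVM solution $w^*$ minimizes
$$F(w)=\bar{\mathbb E}\,z(w)_++\tfrac\lambda2\|w\|^2,\qquad z(w)=1-\langle w,a\rangle. \tag{1}$$
Here $\lambda=1/(Cn)$ in terms of the usual parameter $C$. A penalized bias can be absorbed into the kernel. Optimality means that
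$$w^*=\lambda^{-1}\bar{\mathbb E}[\alpha^*a], \tag{2}$$
where $\alpha^*\in[0,1]$ equals $1$ if $z(w^*)>0$ and $0$ if $z(w^*)<0$. In particular $\|w^*\|\le1/\lambda$.

An algorithm outputs the coefficients of a vector $\hat w=\sum_ic_ia_i$, and the goal is $\|\hat w-w^*\|\le r$. Throughout,
$$\tau=(\lambda r)^2\in(0,1].$$

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $K/n$. The nonzero ones are also those of $\Sigma=\bar{\mathbb E}\,aa^\top$. The effective dimension is $d(\mu)=\sum_j\sigma_j/(\sigma_j+\mu)$.

A **profile** is a nonincreasing function $D:(0,1]\to[1,\infty)$ such that $\mu D(\mu)$ is nondecreasing and $D(1)=1$. For every $K$, the function $\max\{1,d\}$ is a profile. Let $\mathcal K(n,D)$ be the set of $n\times n$ kernel matrices with $K_{ii}\le1$ and $d\le3D$ on $(0,1]$. The factor 3 is only a convenience.

Set
$$\Lambda=\lceil C_1\log(2n/\tau)\rceil,\qquad h=\Lambda^7,\qquad\mu_l=2^{-l},$$
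where $C_1$ is a large absolute constant. Constants hidden in $O(\cdot)$ do not depend on $C_1$. Let $L^*$ be the least even integer with $\mu_{L^*}\le\tau/h$. Then $L^*\le\Lambda$.

**Landmarks.** We construct nested orthogonal projections $0=P_0,P_1,\dots,P_{L^*}$ and write $a^{(l)}=P_la$. In round $l$, draw $\Lambda2^l$ independent uniform examples, and accept each as a landmark with probability $\|a-a^{(l-1)}\|^2$. Let $P_l$ project onto the span of all landmarks accepted so far, and let $k_l$ be their number, counting repetitions. Define
$$D_l=1+\frac{k_l}{2\Lambda}\in[1,2^l],\qquad q_l=\bar{\mathbb E}\|a-a^{(l)}\|^2 .$$

In a Gram–Schmidt basis of the landmarks, $a^{(l)}$ is the usual Nyström feature vector multiplied by the label. Once the landmark Gram matrix is known, computing $a^{(l)}$ takes $k_l$ kernel evaluations.

**Proposition 1.** *Let $K\in\mathcal K(n,D)$. With probability at least $0.99$, the following hold for all $l\le L^*$:*

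1. *$\bar{\mathbb E}\langle u,a\rangle^2\le\mu_l\|u\|^2$ whenever $P_lu=0$;*
2. *$q_l\le q_{l-1}\le4\mu_lD_l$ for $l\ge1$;*
3. *$q_l\le6\mu_lD(\mu_l)$ and $D_l=O(\Lambda D(\mu_l))$.*

**Proof.** Condition on the rounds before $l$. Let $\Pi_j$ project onto the residual $a-a^{(l-1)}$ of the $j$th proposal if it is accepted, and let $\Pi_j=0$ otherwise. Then $\mathbb E\Pi_j=\Sigma'$, where $\Sigma'=(I-P_{l-1})\Sigma(I-P_{l-1})$. Since $e^{-\Pi_j}=I-(1-e^{-1})\Pi_j$, we have $\log\mathbb Ee^{-\Pi_j}\preceq-\Sigma'/2$.

For a fixed symmetric matrix $A$ and a random symmetric matrix $X$,
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X)$$
(Tropp, 2012, Corollary 3.3). Applying this once per proposal gives
$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12\Lambda2^l\Sigma'-\sum_j\Pi_j\Big)\le n.$$
So, except with probability $ne^{-\Lambda/2}$, the matrix in the exponent is at most $(\Lambda/2)I$. If $P_lu=0$, then every $\Pi_ju=0$ and $u^\top\Sigma'u=u^\top\Sigma u$. This proves part 1, whose case $l=0$ is trivial.

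The number $X$ accepted in round $l$ is binomial with mean $\bar X=\Lambda q_{l-1}/\mu_l$. By Chernoff's bounds, $\bar X\le2X+\Lambda$ and $X\le2\bar X+\Lambda$, except with probability $2e^{-\Lambda/8}$. The first inequality gives part 2.

By interlacing and part 1, $q_l\le\sum_j\min\{\sigma_j,\mu_l\}\le2\mu_ld(\mu_l)$. Summing the second inequality over the rounds now gives part 3. A union bound over $l$ finishes the proof. ∎

If $P_lu=0$, then (2) and part 1 give $\langle u,w^*\rangle\le\sqrt{\mu_l}\|u\|/\lambda$. Using part 1 again and the Lipschitz property of the hinge,
$$\|(I-P_l)w^*\|\le\sqrt{\mu_l}/\lambda,\qquad F(P_lw^*)-F(w^*)\le\mu_l/\lambda. \tag{3}$$

Thus one linearization of rank $\tilde O(D(\tau))$ achieves weight error $r$. A stochastic solver visits $\tilde O(1/\tau)$ examples. The single-rank approach therefore costs $\tilde O(\min\{n,1/\tau\}\cdot\min\{n,D(\tau)\})$ evaluations.

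## 3 SVM Multi-rank Linearization

The quantity that replaces this product is
$$\boxed{\;Q(n,\tau,D)=\max_{\tau\le\mu\le1}\ \min\Big\{n,\frac{\mu D(\mu)}{\tau}\Big\}\cdot\min\big\{n,\,D(\sqrt{\mu\tau})\big\}.\;} \tag{4}$$

**Theorem 1.** *Let $0<\lambda r\le1$ and $K\in\mathcal K(n,D)$, and fix any labels. With probability at least $0.9$, Algorithm 1 reads at most*
$$Q(n,\tau,D)\cdot\operatorname{polylog}(2n/\tau)$$
*entries of $K$ and returns $\hat w$ with $F(\hat w)-F(w^*)\le\lambda r^2/2$, hence $\|\hat w-w^*\|\le r$. The output is a combination of $O(\Lambda^2D(\mu_{L^*}))=\tilde O(D(\tau))$ landmarks.*

*The algorithm is not given $D$, and the entries it reads do not depend on the labels. Its other work consists of linear algebra and explicit convex programs, whose number and size are polynomial in $1/\tau$ and $\log n$.*

We treat these convex programs as solved exactly.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $0<\lambda\le1/100$ and $0<r\le1$, and fix any $n$, any profile $D$ and any labels. Suppose a randomized adaptive algorithm reads at most $B$ entries and, for every $K\in\mathcal K(n,D)$, achieves $\|\hat w-w^*\|\le r$ with probability at least $2/3$. Then*
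$$B\ge\big\lfloor Q(n,\tau,D)/(C_0\log2n)^{20}\big\rfloor .$$

By strong convexity, Theorem 2 also applies to the goal $F(\hat w)-F(w^*)\le\lambda r^2/2$. In this range the two goals therefore have the same complexity, up to polylogarithmic factors.

Here is an informal reading of (4). The directions with eigenvalue near $\mu$ carry variance at most about $\mu D(\mu)$, so fitting them takes $\mu D(\mu)/\tau$ examples. A weight error $r$ in these directions moves typical decision values by $r\sqrt\mu$. Truncating the kernel at scale $\nu$ moves them by $\nu/\lambda$. The two effects are equal at $\nu=\sqrt{\mu\tau}$, so those examples need rank $D(\sqrt{\mu\tau})$.

### 3.1 Algorithm and Implementation

The algorithm runs in stages $L=2,4,\dots,L^*$. Stage $L$ uses
$$R=\frac{\sqrt{h\mu_L}}\lambda,\qquad\eta=\frac{\mu_L}\lambda,\qquad T=h^22^L,\qquad\zeta=\frac{T\lambda}h .$$
It receives a vector $v\in\operatorname{range}P_L$, intended to be within $R$ of $w^*$, and searches the ball
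$$\mathcal B=\{w\in\operatorname{range}P_L:\|w-v\|\le R\}.$$

**Levels.** The base level is $l_0=L/2$, with $\pi_{l_0}=1$. For $l_0<l\le L$, put $m=2l-L$ and
$$\pi_l=\max_{m\le j\le L}\mu_jD_j,\qquad\delta_l=\frac{h\mu_l}\lambda,\qquad\kappa_l=\frac\eta{\delta_l^2}=\frac\lambda{h^2\mu_m}.$$
The numbers $\pi_l\le1$ are nonincreasing in $l$. A sampled example is evaluated at level $l$ with probability $\pi_l$. Unmarked sums over $l$ run over $l_0<l\le L$.

Write $z_l(w)=1-\langle w,a^{(l)}\rangle$ and $\Gamma(\alpha,z)=z_+-\alpha z$. For $\alpha\in[0,1]$, the function $\Gamma$ is nonnegative, affine in $\alpha$ and 1-Lipschitz in $z$.

**Widths.** Let $W_l=W_l(a)$ be the least element of $\{\delta_l,2\delta_l,4\delta_l,\dots\}$ that is at least
$$\max\big\{|\langle v,a^{(l)}-a^{(l-1)}\rangle|,\ R\|a-a^{(m)}\|/\sqrt{D_m}\big\}.$$
Put $H_l=(4L+3)W_l$. Call $a$ **usable** at level $l$ if $2\kappa_lH_l\le1/L$. Set $\theta_l=2\kappa_lH_l$ if it is usable, and $\theta_l=0$ otherwise. At step $t$, with current iterate $w_t$, call $a$ **near** at level $l$ if $|z_l(w_t)|\le4LW_l$.

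**Penalties.** The example of step $t$ receives a slope $\alpha_l\in\{0,1\}$ at each level, as specified below. If it is usable, its penalty is
$$\rho_{t,l}(w)=\theta_l\,\Gamma(\alpha_l,z_l(w))+\tfrac{\kappa_l}2\big(H_l-|z_l(w)|\big)_+^2 .$$
Otherwise $\rho_{t,l}=0$. The two kinks at $z_l=0$ cancel. So, as a function of $z_l$, a usable example's penalty is nonnegative, convex and continuously differentiable, with second derivative $\kappa_l$ on $(-H_l,H_l)$.

The curvature collected before step $t$ is
$$B_{t,l}(u)=\sum_{s<t:\,J_s\ge l}\big[\rho_{s,l}(w_t+u)-\rho_{s,l}(w_t)-\langle\nabla\rho_{s,l}(w_t),u\rangle\big],$$
where $J_s$ is the deepest level evaluated at step $s$.

**Slopes.** The price of changing a slope is
$$V_{t,l}(a)=\sup_u\Big\{|\langle u,a^{(l)}\rangle|-B_{t,l}(u)-\frac{\zeta\pi_l}{4L}\|u\|^2\Big\}.$$
It is the larger value of two concave maximization problems.

Start from $\alpha_{l_0}=\mathbf 1\{z_{l_0}(w_t)>0\}$. If at level $l$ the example is usable, near, and has $V_{t,l}\le W_l$, **reset** the slope to $\alpha_l=\mathbf 1\{z_l(w_t)>0\}$. Otherwise keep $\alpha_l=\alpha_{l-1}$. Finally let
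$$\beta_l=\sum_{l_0<j\le l}\theta_j\alpha_j+\Big(1-\sum_{l_0<j\le l}\theta_j\Big)\alpha_l\in[0,1].$$
Note that $\beta_l=\beta_{l-1}$ unless there is a reset at level $l$.

---

**Algorithm 1: Multi-rank linearized SVM**

*Training stage.* All kernel entries are cached.

1. Select landmarks as in Section 2. To test a proposal in round $l$, draw $U$ uniformly from $[0,1]$ and compute $\|a-a^{(j)}\|^2$ for $j=0,\dots,l-1$ in turn. Reject as soon as one value is at most $U$, and accept otherwise.
2. Set $v=0$. For $L=2,4,\dots,L^*$, set $w_1=v$ and perform steps 3 and 4.
3. For $t=1,\dots,T$:
   - Draw a uniform example $a_t$ and an independent depth $J_t\in\{l_0,\dots,L\}$ with $\Pr(J_t\ge l)=\pi_l$.
   - Evaluate $a_t$ up to level $J_t$, and form
   $$g_t=\lambda w_t-\beta_{l_0}a_t^{(l_0)}-\sum_{l_0<l\le J_t}\frac{\beta_la_t^{(l)}-\beta_{l-1}a_t^{(l-1)}}{\pi_l}.$$
   - Let $w_{t+1}$ minimize over $\mathcal B$ the convex function
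   $$\Phi_t(w)=\frac\zeta2\|w-v\|^2+\sum_{s\le t}\Big(\langle g_s,w\rangle+\sum_{l_0<l\le J_s}\frac{\rho_{s,l}(w)}{\pi_l}\Big).$$
4. Replace $v$ by $T^{-1}\sum_{t\le T}w_t$. After the last stage, return $\hat w=v$.

*Prediction stage.* Expand $\hat w$ over the landmarks and evaluate that expansion at the test point.

---

## 4 Connections with Other Work

### 4.1 Nyström Methods

The closest upper bounds combine LLSVM with ridge leverage score sampling. Della Vecchia et al. (2024) analyze this combination statistically for Lipschitz losses, including the hinge. It computes a full block between examples and landmarks.

Our landmark rule is residual-based adaptive sampling (Deshpande et al., 2006). A rejection form appears in Epperly and Moreno (2023), and a coarse-to-fine schedule in Rudi et al. (2018). Early rejection matters here, because testing every proposal against every landmark would already cost a full block.

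### 4.2 Lower Bounds on Kernel Evaluations

Cesa-Bianchi et al. (2015) proved lower bounds on the error attainable from a budget of kernel entries, using hidden block structure. Fernández et al. (2019) proved that order $n$ times the effective dimension is necessary for approximating the coefficient vector of kernel ridge regression in relative error.

We borrow their device of clusters that are expensive to identify. Our construction adds a second spectral scale and couples the two scales through the kink of the hinge. This produces the two different arguments of $D$ in (4).

### 4.3 Multilevel and Online Methods

The telescoping estimator $g_t$ follows multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). Those methods rely on small variance of the level differences, which can fail for hinge subgradients.

We also use follow-the-regularized-leader (see McMahan, 2017), shrinking epochs (Hazan and Kale, 2014), the log-determinant potential (Hazan et al., 2007), and perceptron-based covering (T. Zhang, 2002). The additions here are the penalties, the reset test and the mixed slopes $\beta_l$.

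## 5 Cost under Polynomial Eigenvalue Decay

If $\sigma_j=O(j^{-1/p})$ with $0<p<1$, then $d(\mu)=O(\mu^{-p})$.

**Corollary 1.** *Let $D(\mu)=\mu^{-p}$ with $0<p<1$. Put $k=\tau^{-p}$ and $n'=\min\{n,1/\tau\}$. If $k\ge n$, then $Q=n^2$. Otherwise*
$$Q=n'k\,(k/n')^{\min\{1,\;p/(2-2p)\}}.$$

**Proof.** If $k\ge n$, take $\mu=\tau$ in (4). Otherwise put $x=\mu^{1-p}/\tau$. Only $x\in[k,n']$ matters, since beyond $n$ the first factor of (4) is constant and the second decreases. On that interval the product equals $xk(k/x)^{p/(2-2p)}$. It is largest at $x=k$ if $p\ge2/3$, and at $x=n'$ otherwise. ∎

For $p\ge2/3$, training needs essentially no more entries than the landmark Gram matrix contains. For $n\ge N:=1/\tau$, the cost is $\max\{N\sqrt k,k^2\}$ in place of $Nk$.

*Table 1: Kernel evaluations for weight error $r$ when $n\ge N=(\lambda r)^{-2}$, ignoring logarithms.*

| Method | General $p$ | $p=1/2$ | $p=2/3$ |
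|---|---|---|---|
| Kernel stochastic subgradient descent | $N^2$ | $N^2$ | $N^2$ |
| Single-rank linearization | $N^{1+p}$ | $N^{3/2}$ | $N^{5/3}$ |
| Algorithm 1 | $N^{\max\{1+p/2,\,2p\}}$ | $N^{5/4}$ | $N^{4/3}$ |
| Lower bound ($\lambda\le1/100$, $r\le1$) | $N^{\max\{1+p/2,\,2p\}}$ | $N^{5/4}$ | $N^{4/3}$ |

## 6 Conclusion and Future Work

For $\lambda\le1/100$ and $r\le1$, formula (4) is the minimax number of kernel evaluations for recovering the SVM weights, up to polylogarithmic factors, at every sample size and spectral profile.

The optimality concerns kernel evaluations only. The arithmetic and memory costs of Algorithm 1 are not optimized, its logarithmic factors are large, and we report no experiments. The lower bound does not cover methods that use the coordinates of a particular kernel, or the weaker goal of matching the risk of a small-norm predictor. Whether the weights can be recovered in total time close to $Q$ remains open.

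## Appendix A: Proof of Theorem 1

Condition on the event of Proposition 1. Fix a stage whose input satisfies $\|v-w^*\|\le R$. In the analysis, slopes and penalties are defined at all levels, including those above $J_t$. They depend on the past and on $a_t$, but not on $J_t$.

For $w\in\mathcal B$ and $j\le L$, (3) gives $\|(I-P_j)w\|\le\sqrt{\mu_j}/\lambda+2R\le3\sqrt{h\mu_j}/\lambda$. Also $R^2q_m/D_m\le4R^2\mu_m\le4\delta_l^2$. Part 1 of Proposition 1 therefore gives, for all $w\in\mathcal B$,
$$\bar{\mathbb E}W_l^2=O(\delta_l^2),\qquad\bar{\mathbb E}\big(z(w)-z_l(w)\big)^2=O(\delta_l^2), \tag{5}$$
$$\bar{\mathbb E}\langle w-v,a^{(l)}-a^{(l-1)}\rangle^2\le2\mu_lR^2=2\delta_l\eta. \tag{6}$$

Define
$$Z_{t,l}=\mathbf 1\{a_t\text{ is usable and near at level }l\}\cdot\min\{V_{t,l}(a_t),W_l(a_t)\}.$$

**Lemma 1.** *For each $l_0<l\le L$, we have $\ \mathbb E\sum_{t\le T}Z_{t,l}=O(\Lambda^4\eta T)$.*

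**Proof.** Write $\kappa=\kappa_l$.

*Step 1: a net.* We construct a set $\mathcal N$ with $\log|\mathcal N|=O(\Lambda^2D_m)$ such that every $w\in\mathcal B$ has some $\tilde w\in\mathcal N$ with
$$|z_l(w)-z_l(\tilde w)|\le W_l(a)\quad\text{for every example }a. \tag{7}$$

Approximate $P_m(w-v)$ by a Euclidean $(\delta_l/2)$-net of the ball of radius $R$ in $\operatorname{range}P_m$. This net has at most $(1+4R/\delta_l)^{k_m}=e^{O(\Lambda^2D_m)}$ points.

Next consider $u=(P_l-P_m)(w-v)$. The vectors $b_a=(a^{(l)}-a^{(m)})/W_l(a)$ have norm at most $s=\sqrt{D_m}/R$. Start from $\tilde u=0$. While some $|\langle u-\tilde u,b_a\rangle|>1/2$, add $\pm b_a/(2s^2)$ to $\tilde u$, with the sign of that inner product.

Each update lowers $\|u-\tilde u\|^2$ by at least $1/(4s^2)$. There are thus at most $4D_m$ updates and at most $(2n+1)^{4D_m}$ possible results. Adding the two approximations to $v$ gives (7).

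*Step 2: bounding the price by a leverage score.* Usable examples have $W_l\le1/\kappa$, so their widths take $O(\Lambda)$ values. Fix one such value $W$ and one $\tilde w\in\mathcal N$. Let
$$E=\{a:W_l(a)=W,\ |z_l(\tilde w)|\le(4L+1)W\}.$$
Put $\varrho=\zeta\pi_l/(2L\kappa)$ and $M_1=\varrho I$. Define recursively
$$\operatorname{lev}_t(a)=\langle a^{(l)},M_t^{-1}a^{(l)}\rangle,\qquad M_{t+1}=M_t+\omega_ta_t^{(l)}a_t^{(l)\top},$$
$$\omega_t=\mathbf 1\{J_t\ge l,\ a_t\in E\}\min\{1,\kappa W/\operatorname{lev}_t(a_t)\}.$$
This process does not depend on the iterates.

Suppose that $\tilde w$ satisfies (7) for $w=w_t$. Then every near example of width $W$ belongs to $E$. We claim that every $a\in E$ satisfies
$$\min\{V_{t,l}(a),W\}\le\kappa^{-1}\min\{\operatorname{lev}_t(a),\kappa W\}. \tag{8}$$
Only the case $\operatorname{lev}_t(a)\le\kappa W$ needs proof.

Every earlier $a_s\in E$ has $|z_l(w_t)|\le(4L+2)W=H_l-W$. Its penalty therefore has curvature $\kappa$ within distance $W$ of this value. By convexity, if $J_s\ge l$, its term in $B_{t,l}(u)$ is at least
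$$\kappa\big(x_s\langle u,a_s^{(l)}\rangle-x_s^2/2\big)\quad\text{for any }|x_s|\le W.$$
Take $\xi=M_t^{-1}a^{(l)}$ and $x_s=\omega_s\langle a_s^{(l)},\xi\rangle/\kappa$. This choice is allowed, because Cauchy–Schwarz, $\omega_s\le1$ and $M_t\succeq M_s$ give
$$\kappa|x_s|\le\sqrt{\omega_s\operatorname{lev}_s(a_s)}\sqrt{\operatorname{lev}_t(a)}\le\kappa W.$$
Add these lower bounds to $\frac{\kappa\varrho}2\|u\|^2\ge\varrho\langle\xi,u\rangle-\frac\varrho{2\kappa}\|\xi\|^2$. Using $\omega_s^2\le\omega_s$, we get
$$B_{t,l}(u)+\frac{\zeta\pi_l}{4L}\|u\|^2\ge\langle M_t\xi,u\rangle-\frac{\langle\xi,M_t\xi\rangle}{2\kappa}=\langle a^{(l)},u\rangle-\frac{\operatorname{lev}_t(a)}{2\kappa}.$$
The same argument applies to $-\xi$. Hence $V_{t,l}(a)\le\operatorname{lev}_t(a)/(2\kappa)$, proving (8).

*Step 3: summing the leverage scores.* For each pair $(\tilde w,W)$, put
$$e_t=\bar{\mathbb E}\big[\mathbf 1_E\min\{\operatorname{lev}_t(a),\kappa W\}\big],\qquad X_t=\omega_t\operatorname{lev}_t(a_t),\qquad Y=\pi_l\sum_{t\le T}e_t .$$
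The variable $X_t$ lies in $[0,1]$ and has conditional mean $\pi_le_t$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E\exp(Y/2-\sum_tX_t)\le1$. By Jensen's inequality, the expected maximum of $Y/2-\sum_tX_t$ over all pairs is at most the logarithm of their number, which is $O(\Lambda^2D_m)$.

Also $\det M_{t+1}=(1+X_t)\det M_t$. So, simultaneously for all pairs,
$$\sum_tX_t\le2\log\det\Big(I+\varrho^{-1}\sum_{t:\,J_t\ge l}a_t^{(l)}a_t^{(l)\top}\Big).$$
We have $T\pi_l/\varrho=2L/(h\mu_m)\le1/\mu_m$. By concavity and interlacing, the expectation of the right side is at most $2\log\det(I+\Sigma/\mu_m)$. Since $\sum_{j>k_m}\sigma_j\le q_m$,
$$\log\det(I+\Sigma/\mu_m)\le k_m\log(1+1/\mu_m)+q_m/\mu_m=O(\Lambda^2D_m).$$
Thus $\mathbb E\max Y=O(\Lambda^2D_m)$.

Each sequence $e_t$ is nonincreasing, so $e_t\le\max Y/(t\pi_l)$. Apply (8) with the net point of $w_t$, which is determined before $a_t$ is drawn. Summing over $W$ and $t$ gives
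$$\mathbb E\sum_tZ_{t,l}\le O(\Lambda)(1+\log T)\frac{O(\Lambda^2D_m)}{\kappa\pi_l}.$$
Finally, $\log T=O(\Lambda)$ and $D_m/(\kappa\pi_l)\le h^2/\lambda=\eta T$. ∎

**Lemma 2.** *The stage output $\bar w$ satisfies $\mathbb EF(\bar w)-F(w^*)=O(\Lambda^5\eta)$.*

**Proof.** Let $w^\circ=P_Lw^*$. It lies in $\mathcal B$, and $F(w^\circ)\le F(w^*)+\eta$ by (3).

*Step 1: the cost of outdated slopes.* For the example $a=a_t$, put
$$\gamma_l=\Gamma(\alpha_l,z_l(w_t)),\qquad\Delta_l=\langle w_t-v,a^{(l)}-a^{(l-1)}\rangle .$$
Let $I_l$ indicate that $a$ is near but not reset at level $l$. We claim that
$$\Big(1-\frac1{2L}\Big)\gamma_l\le\gamma_{l-1}+\frac{2\Delta_l^2}{\delta_l}+2W_lI_l. \tag{9}$$
This is trivial if $\gamma_l=0$, and in particular after a reset. Otherwise $\alpha_l=\alpha_{l-1}$ and
$$|z_l(w_t)|=\gamma_l\le\gamma_{l-1}+W_l+|\Delta_l|.$$
If $|\Delta_l|>W_l$, the last two terms total at most $2\Delta_l^2/\delta_l$. If not, they total at most $2W_l$. In that case either $I_l=1$, or $a$ is not near and $2W_l<\gamma_l/(2L)$. This proves (9).

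Since $\gamma_{l_0}=0$, iterating (9) gives $\max_l\gamma_l\le4\sum_l(\Delta_l^2/\delta_l+W_lI_l)$.

If $I_l=1$, then either $a$ is unusable, so that $W_l\le2L\kappa_lH_lW_l$, or $V_{t,l}>W_l$, so that $W_l=Z_{t,l}$. By (5), (6) and $\kappa_l\delta_l^2=\eta$,
$$\mathbb E\max_l\gamma_l\le O(\Lambda^3\eta)+4\sum_l\mathbb EZ_{t,l}. \tag{10}$$

*Step 2: paying for the penalties.* We have the identity
$$z(w_t)_+-z(w^\circ)_+=-\beta_L\langle a^{(L)},w_t-w^\circ\rangle+\Gamma(\beta_L,z(w_t))-\Gamma(\beta_L,z(w^\circ)).$$
The slope $\beta_L$ is a convex combination that gives weight at least $\theta_l$ to $\alpha_l$. Hence
$$\Gamma(\beta_L,z(w_t))\le\max_l\gamma_l+\sum_l\theta_l|z(w_t)-z_l(w_t)|,$$
$$\Gamma(\beta_L,z(w^\circ))\ge\sum_l\Big(\rho_{t,l}(w^\circ)-\tfrac12\kappa_lH_l^2-\theta_l|z(w^\circ)-z_l(w^\circ)|\Big).$$
By (5), Cauchy–Schwarz and $\theta_l\le2\kappa_lH_l$, the terms $\kappa_lH_l^2$ and $\theta_l|z-z_l|$ have total expectation $O(\Lambda^3\eta)$.

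Averaging over $J_t$ turns $g_t$ into $\lambda w_t-\beta_La^{(L)}$. Combining these facts with (10) and the convexity of $\frac\lambda2\|w\|^2$ gives
$$\mathbb E[F(w_t)-F(w^\circ)]\le\mathbb EA_t+O(\Lambda^3\eta)+4\sum_l\mathbb EZ_{t,l}, \tag{11}$$
where
$$A_t=\langle g_t,w_t-w^\circ\rangle-\sum_{l_0<l\le J_t}\rho_{t,l}(w^\circ)/\pi_l .$$

*Step 3: regret.* The penalties are nonnegative, and $w_t$ minimizes $\Phi_{t-1}$ on $\mathcal B$. First-order optimality therefore gives
$$\min_{\mathcal B}\Phi_t\ge\min_{\mathcal B}\Phi_{t-1}+\langle g_t,w_t\rangle-S_t,$$
$$S_t=\sup_u\Big\{-\langle g_t,u\rangle-\frac\zeta2\|u\|^2-\sum_l\frac{B_{t,l}(u)}{\pi_l}\Big\}.$$
Sum over $t$, and use $\min\Phi_0=0$ and $\min\Phi_T\le\Phi_T(w^\circ)$. Since $\zeta R^2=\eta T$,
$$\sum_tA_t\le\eta T/2+\sum_tS_t. \tag{12}$$

Write $g_t=g_t'-\sum_{l_0<l\le J_t}(\beta_l-\beta_{l-1})a^{(l)}/\pi_l$, where
$$g_t'=\lambda w_t-\beta_{l_0}a^{(l_0)}-\sum_{l_0<l\le J_t}\beta_{l-1}(a^{(l)}-a^{(l-1)})/\pi_l .$$
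In $S_t$, assign $\frac\zeta4\|u\|^2$ to $g_t'$ and $\frac\zeta{4L}\|u\|^2$ to each level. A nonzero $\beta_l-\beta_{l-1}$ requires a reset, and then $V_{t,l}=Z_{t,l}$. Therefore
$$S_t\le\|g_t'\|^2/\zeta+\sum_{l_0<l\le J_t}Z_{t,l}/\pi_l .$$

The vector $a^{(l_0)}$ and the increments $a^{(l)}-a^{(l-1)}$ are mutually orthogonal. Moreover $q_{l-1}\le4\mu_lD_l\le4\pi_l$ and $\lambda\|w_t\|\le3\sqrt h$. So
$$\mathbb E\|g_t'\|^2\le18h+2+2\sum_lq_{l-1}/\pi_l=O(h).$$
As $h/\zeta=\eta$, it follows that $\mathbb ES_t\le O(\eta)+\sum_l\mathbb EZ_{t,l}$. Now combine (11), (12), Lemma 1 and the convexity of $F$. ∎

**Accuracy.** The first stage has $R=\sqrt h/(2\lambda)\ge\|w^*\|$, so $v=0$ is a valid input. By Lemma 2 and Markov's inequality, a stage with valid input achieves
$$F(\bar w)-F(w^*)\le h\eta/8=\lambda R^2/8$$
except with probability $O(\Lambda^{-2})$. Strong convexity then gives $\|\bar w-w^*\|\le R/2$, which is the next stage's radius. There are at most $\Lambda$ stages, so all succeed with probability at least $0.99$ when $C_1$ is large. The last stage has $R\le r$.

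**Kernel evaluations.** For $0\le m\le L\le L^*$, put
$$Q_{m,L}=\min\{n,\mu_mD(\mu_m)/\mu_L\}\cdot\min\{n,D(\sqrt{\mu_m\mu_L})\}.$$
We have $\mu_L\ge\tau/(4h)$, and $D(x/s)\le sD(x)$ for $s\ge1$. Comparing with $\mu=\max\{\mu_m,\tau\}$ in (4) gives $Q_{m,L}\le(4h)^2Q$.

Each random count of steps or proposals below is binomial. With probability $1-O(\Lambda^2e^{-\Lambda})$, all are at most twice their means plus $\Lambda$. Caching caps both the number of distinct rows and the number of distinct columns at $n$. The entries read fall into four groups.

- **Training.** In stage $L$, the expected number of steps reaching level $l\ge l_0$ is $T\pi_l=O(h^2\Lambda\,\mu_mD(\mu_m)/\mu_L)$, where $m=2l-L$. Each uses $k_l+1=O(\Lambda^2D(\sqrt{\mu_m\mu_L}))$ entries up to that level. The cost is $\Lambda^{O(1)}Q_{m,L}$.
- **Testing proposals.** There are at most $2\Lambda/\mu_{L^*}$ proposals. Each one made after round $j$ is compared with that round's landmarks with probability $q_{j-1}=O(\mu_jD(\mu_j))$. Since $D(\mu_j)\le D(\sqrt{\mu_j\mu_{L^*}})$, the cost is $\Lambda^{O(1)}Q_{j,L^*}$.
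- **Diagonal entries of proposals.** These cost $\Lambda^{O(1)}Q_{0,L^*}$.
- **The landmark Gram matrix.** This costs $\Lambda^{O(1)}Q_{L^*,L^*}$.

The total is $\Lambda^{O(1)}Q$. The landmarks, sampled indices and depths never depend on the labels. The bound on the number of landmarks is part 3 of Proposition 1. All remaining computation takes place in landmark coordinates, with $O(L)$ convex programs per step. This proves Theorem 1. ∎

## Appendix B: Proof of Theorem 2

We hide a random sign in each of $P$ examples. The sign decides on which side of the margin the example falls, and discovering it takes about $k$ queries. The SVM weights record sums of these signs.

**Parameters.** Replacing $D$ by $\min\{D,n\}$ shrinks the class and leaves $Q$ unchanged, so assume $D\le n$. Profiles are continuous. We may therefore choose a maximizer $\bar\mu$ of (4) with
$$P_0:=\bar\mu D(\bar\mu)/\tau\le n,$$
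by lowering $\bar\mu$ if necessary. Put $\bar\nu=\sqrt{\bar\mu\tau}$. Then $Q=P_0D(\bar\nu)$ and $D(\bar\nu)\le P_0\le1/\tau$.

Let $b=C_0\log2n$. If $P_0<b^{10}$, then $Q<b^{20}$ and there is nothing to prove. Assume $P_0\ge b^{10}$, so that $\tau\le b^{-10}$.

Let $[x]$ be the largest power of two not exceeding $\max\{x,1\}$. Define
$$M=2\Big[\frac{\bar\mu}{b^3\tau}\Big],\qquad G=\Big[\frac{D(\bar\mu)}{b^2}\Big],\qquad k=\Big[\frac{D(\bar\nu)}{b^7}\Big],$$
$$P=GM,\qquad\mu=b\tau M,\qquad\nu=\mu\sqrt{b/M}.$$

If $\bar\mu\ge b^3\tau$, then $\mu\le\bar\mu$ and $\nu\le\sqrt2\,\bar\nu$. Otherwise $\mu=2b\tau$ and $\nu=\sqrt2\,b^{3/2}\tau$. In both cases
$$\mu\le\min\{1,2b\bar\mu\},\qquad\nu\le\min\{2\sqrt\tau,2b^2\bar\nu\}.$$
Also $P_0/(2b^5)\le P\le2P_0/b^2$. The profile properties and $r\le1$ now give
$$G\le D(\mu),\quad k\le D(\nu),\quad\nu\le2\lambda,\quad bk\le P\le n/12,\quad Pk\ge Q/(4b^{12}). \tag{13}$$

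**The instance.** Take orthonormal vectors $e_0,e_1,\dots,e_G,f_1,\dots,f_k$. Put $u_g=\frac12\sqrt{\mu G}\,e_g$ and $v_c=\frac12\sqrt{\nu k}\,f_c$. By (13), these have norm at most $1/2$. Form the following list.

| Type | Vector | Number |
|---|---|---|
| Probe $i$ in group $g$ | $e_0/2+u_g+s_iv_{c_i}$ | $M$ per group |
| Counterweight | $-e_0/2-u_g$ | $M/2$ per group |
| Driver of cluster $c$ | $v_c$ | $4P/k$ per cluster |
| Positive anchor | $e_0/2$ | $4P$ |
| Negative anchor | $-e_0/2$ | $2P$ |

The signs $s_i\in\{\pm1\}$ and clusters $c_i\in\{1,\dots,k\}$ are independent and uniform. Everything else is disclosed to the algorithm.

Repeat the list $\lfloor n/(12P)\rfloor$ times and pad with zero vectors to obtain $a_1,\dots,a_n$. Each listed vector has weight $\omega=\lfloor n/(12P)\rfloor/n$, and $1/24\le\omega P\le1/12$. Taking $\psi(x_i)=y_ia_i$ realizes the instance for any prescribed labels.

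Let $S_g$ be the sum of the signs in group $g$. Call the instance **good** if every $|S_g|\le\sqrt{bM}$ and every cluster contains at most $2P/k$ probes. By Hoeffding's and Chernoff's bounds and (13), this has probability at least $0.99$.

**Its spectrum.** In a good instance, the vectors involving $e_g$ have total weight at most $1/G$, and those involving $f_c$ have total weight at most $1/k$. Each vector has at most three components, so
$$\Sigma\preceq e_0e_0^\top+\mu\sum_ge_ge_g^\top+\nu\sum_cf_cf_c^\top .$$
For $x\le1$, (13) then gives
$$d(x)\le1+G\min\{1,\mu/x\}+k\min\{1,\nu/x\}\le3D(x).$$
Thus good instances belong to $\mathcal K(n,D)$.

**Its solution.** Assign $\alpha^*=0$ to the probes with $s_i=1$. Assign
$$\alpha^*=\frac12+\frac{\sum_gS_g}{8P}+\frac\lambda{\omega P}$$
to the positive anchors. This lies in $[0,1]$ because $\lambda\le1/100$. Assign $\alpha^*=1$ to all other vectors, and define $w^*$ by (2). For a good instance, direct computation gives
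$$\langle w^*,e_0/2\rangle=1,\qquad\langle w^*,e_g\rangle=-\frac{\omega\sqrt{\mu G}}{4\lambda}S_g. \tag{14}$$
With $\chi=\omega P\nu/\lambda\le1/6$, it also gives
$$\chi/2\le\langle w^*,v_c\rangle\le\chi,\qquad|\langle w^*,u_g\rangle|=\frac{\omega P\mu|S_g|}{8\lambda M}\le\chi/8 .$$

So the probes with $s_i=1$ have $z(w^*)<0$, the positive anchors have $z(w^*)=0$, and all other vectors have $z(w^*)>0$. The optimality conditions hold, and $w^*$ is the SVM solution.

**Few signs are discovered.** Fix the algorithm's random bits, and suppose it makes $B\le Pk/1600$ queries. Treat a query to a copy as a query to the original. A query of a vector with itself reveals nothing.

Call a query a **hit** if it pairs a probe with another probe or a driver of the same cluster. The answer to any other query is determined by public information. We **expose** a probe, by disclosing $(c_i,s_i)$, as soon as it takes part in a hit or in at least $k/2$ queries. This only helps the algorithm.

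An unexposed probe has taken part in fewer than $k/2$ queries, none of them a hit. Given the history and all other clusters, its cluster is uniform on at least $k/2$ values. A query involving it is therefore a hit with probability at most $2/k$.

Hits thus expose at most $4B/k$ probes in expectation, and the counting rule exposes at most $4B/k$ more. By Markov's inequality, at least $P/2$ probes remain unexposed with probability at least $0.99$. Given the final history, their signs are independent and uniform.

**The remaining error.** The $e_g$ coordinate of every example is public, so the history determines $\langle\hat w,e_g\rangle$. Through (14), this coordinate defines an estimate $\hat S_g$ of $S_g$.

If at least $P/2$ probes are unexposed, then at least $G/3$ groups contain at least $M/4$ unexposed probes each.

A sum of $U\ge1$ uniform signs lies in any fixed open interval of length $\sqrt U/4$ with probability at most $1/2$. Indeed, its values are spaced by 2, and each has probability at most $\min\{1/2,U^{-1/2}\}$. The interval contains at most one value if $U\le64$, and at most $\sqrt U/8+1$ values otherwise.

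Hence each of these groups independently has $|\hat S_g-S_g|\ge\sqrt M/16$ with probability at least $1/2$. With probability at least $1/2$, at least half of them do, and then $\sum_g(\hat S_g-S_g)^2\ge P/1536$. On a good instance, (14) turns this into
$$\|\hat w-w^*\|^2\ge\frac{\omega^2\mu G}{16\lambda^2}\cdot\frac P{1536}\ge\frac{c\,\mu}{\lambda^2M}=c\,b\,r^2$$
for an absolute constant $c>0$. This exceeds $r^2$ when $C_0$ is large.

So with probability at least $0.99/2-0.01>1/3$, the instance is good and the algorithm fails. Averaging over the random bits yields a fixed good instance on which it fails with probability greater than $1/3$. Therefore $B>Pk/1600\ge Q/b^{20}$ by (13). ∎
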